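# The Optimal Order of QP-Based Feedback in the Advanced Step Real-Time Iteration for NMPC

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Advanced Step Real-Time Iteration (AS-RTI) prepares at a predicted state and solves one Quadratic Program (QP) once the true state is known. Its error bound keeps a term that is quadratic in the prediction error, however long the preparation. We determine how far this term can be reduced under active-set changes. We consider smooth problems near a regular solution (linearly independent active constraints, strong second order condition) with $m$ weakly active constraints. Preparation is unlimited. The feedback phase may combine $r$ regular QPs with arbitrary smooth operations, but may not branch outside the QPs. For fixed integers $k,r\ge1$ and large $m$, we prove that QPs with $O(m^k)$ inequality constraints attain the local order $(2k)^r$, and that in the worst case QPs with $o(m^{k+1/2})$ inequality constraints attain no more. Hence the exact-Hessian AS-RTI step, and more generally $r$ steps of sequential quadratic programming, have the optimal order among all such schemes with $o(m^{3/2})$ constraints per QP. Locally exact feedback with one QP is possible and takes $2^{\Theta(m)}$ constraints in the worst case.

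*Keywords:* nonlinear model predictive control, real-time optimization, sequential quadratic programming, lower bounds

## 1. INTRODUCTION

Nonlinear Model Predictive Control (NMPC) computes its input from the current state $x$ by solving an Optimal Control Problem (OCP) with states $s_i$ and inputs $u_i$:

$$
\begin{aligned}
\min_{s,u}\quad&\sum_{i=0}^{N-1}\ell_i(s_i,u_i)+\ell_N(s_N)\\
\text{s.t.}\quad&s_0=x,\quad \pi_N(s_N)\le0,\\
&s_{i+1}=\psi(s_i,u_i),\quad \pi(s_i,u_i)\le0,\quad 0\le i<N.
\end{aligned}\tag{1}
$$

The plant keeps moving during this computation. Real-time algorithms therefore shift as much work as possible into a *preparation phase*, before $x$ is known, and keep the subsequent *feedback phase* short. The Real-Time Iteration (Diehl, 2001) and the Multi-Level Iteration (Bock et al., 2007) leave one Quadratic Program (QP) for the feedback phase. The Advanced Step Controller (Zavala and Biegler, 2009) solves (1) at a predicted state $\tilde x$ and then applies a sensitivity update, which Jäschke et al. (2014) extend to active-set changes. The Advanced Step Real-Time Iteration (AS-RTI) of Nurkanović et al. (2019) combines inner iterations at $\tilde x$ with one feedback QP.

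Nurkanović et al. (2020) prove a contraction estimate for the AS-RTI under active-set changes, and Frey et al. (2024) refine it. Inner iterations suppress every term of these estimates except one, which is of order $\|x-\tilde x\|^2$ even with exact derivatives. More QPs in the feedback phase reduce this term, but they add delay. The accuracy available at a given delay thus depends on the following question: *with unlimited preparation, how accurate can a feedback phase with a given number of QP solves be?*

For a fixed active set there is no limit, because Taylor polynomials of the solution map can be prepared to any degree. Under active-set changes, Sequential Quadratic Programming (SQP) gives order $2^r$ with $r$ QPs. With two linearized subproblems, the continuation method of Dontchev et al. (2013) has order four and the Josephy–Halley method of Roubal and Valdman (2025) has order three. Ahmadi et al. (2024) obtain any order from a semidefinite subproblem, and Baes et al. (2008) reproduce any continuous control law by a general convex program. Neither subproblem is a QP. Classical order bounds (Kung and Traub, 1974) restrict function evaluations, which are free in our question. We know of no earlier lower bound for the feedback phase.

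### 1.1 Contributions and Outline

We work locally, at a regular solution with $m$ weakly active constraints. A feedback phase consists of $r$ regular QPs joined by arbitrary smooth maps. In this model, with fixed integers $k,r\ge1$, we prove three results.

1. One strictly convex QP with $O(m^k)$ bound constraints gives order $2k$ across active-set changes, and $r$ such QPs give order $(2k)^r$.
2. For large $m$ there are OCPs with linear dynamics and polynomial cost on which $r$ QPs with $o(m^{k+1/2})$ inequality constraints cannot exceed this order. The case $k=1$ shows that the orders of the AS-RTI and of SQP are optimal.
3. The smallest single QP that reproduces the solution exactly near $\tilde x$ has $2^{\Theta(m)}$ constraints in the worst case.

Section 2 defines the model, and Section 3 shows how several QPs can be merged into one. Section 4 contains the main results. Section 5 shows that the quadratic barrier already occurs with three constraints.

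## 2. QP-BASED FEEDBACK LAWS

Throughout, smooth means $C^\infty$. We write $a_+$ for the componentwise positive part and $\mathbf 1$ for a vector of ones.

### 2.1 The Advanced Step Real-Time Iteration

Problem (1) is a parametric Nonlinear Program (NLP)

$$
\min_w f(w)\quad\text{s.t.}\quad g(w)+\hat Mx=0,\quad h(w)\le0,\tag{2}
$$

with primal-dual variable $z=(w,\lambda,\mu)$. At a KKT point, the $i$-th inequality is *strongly active* if $\mu_i>0$, and *weakly active* if $h_i(w)=\mu_i=0$. We call the point *regular* if two conditions hold:

- The gradients of all active constraints are linearly independent.
- The Hessian of the Lagrangian is positive definite on the null space of the gradients of the equality and strongly active constraints.

**Assumption 1.** The functions in (2) are smooth, and $z^*$ is a regular KKT point for $x=x^*$ with $m\ge1$ weakly active constraints.

For $x$ near $x^*$ there is then a locally unique KKT point $\bar z(x)$, and $\bar z$ is Lipschitz continuous with some constant $\gamma$ (Robinson, 1980).

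Let $z^-$ be the output for the previous state $x^-$. The AS-RTI performs $j$ inner iterations at $\tilde x$, each contracting by a factor $\alpha<1$. Locally, the result $\tilde z$ satisfies

$$
\|\tilde z-\bar z(x)\|\le\Delta:=\alpha^j\big(\|z^--\bar z(x^-)\|+\gamma\|\tilde x-x^-\|\big)+\gamma\|x-\tilde x\|.\tag{3}
$$

The feedback phase is one SQP step from $\tilde z$. With exact derivatives its error is $O(\Delta^2)$, cf. Nurkanović et al. (2020) and Frey et al. (2024). As $j\to\infty$, this becomes $O(\|x-\tilde x\|^2)$.

### 2.2 Abstract Feedback Laws

For a symmetric positive definite matrix $H$, let

$$
\Pi_H(\xi):=\arg\min_{v\ge0}\ \tfrac12v^\top Hv-\xi^\top v .
$$

Equivalently, $v=\Pi_H(\xi)$ solves $0\le v\perp Hv-\xi\ge0$. We use the standard facts

$$
\Pi_H(t\xi)=t\,\Pi_H(\xi)\quad(t\ge0),\qquad
\|\Pi_H(\xi')-\Pi_H(\xi)\|\le\|H^{-1}\|\,\|\xi'-\xi\|.\tag{4}
$$

Since $v'=\Pi_{H'}(\xi')$ implies $v'=\Pi_H(\xi'+(H-H')v')$, the solution is also locally Lipschitz in $(H,\xi)$.

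The next lemma is a standard reduction from sensitivity analysis.

**Lemma 2.** (Reduction) Consider an NLP that is smooth in its variables and in a parameter $p$. Let $z^*$ be a regular KKT point at $p^*$ with $m$ weakly active constraints. There are smooth maps $Z(y,p)$ and $F(y,p)\in\mathbb R^m$, defined near $(0,p^*)$, such that the KKT points near $z^*$ are exactly the points $Z(y,p)$ with

$$
0\le y\perp F(y,p)\ge0.\tag{5}
$$

Here $y$ collects the slacks of the weakly active constraints, $F(0,p^*)=0$, and $\partial_yF$ is symmetric positive definite. If the NLP is a QP, then $F$ is affine in $y$.

*Proof:* Drop the inactive inequalities and impose the strongly active ones as equalities. Replace the weakly active ones, indexed by $W$, with $h_W+y=0$. By regularity the KKT matrix of this equality constrained problem is nonsingular, so the implicit function theorem gives its KKT point $Z(y,p)$. Let $F$ be the multiplier $\mu_W$. The remaining KKT conditions are (5).

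The map $F$ is the gradient of the optimal value with respect to $y$, so $\partial_yF$ is symmetric. Differentiating the stationarity condition gives $\partial_yF=(\partial_yw)^\top\nabla^2_{ww}\mathcal L\,\partial_yw$, where $\mathcal L$ is the Lagrangian. At $(0,p^*)$ the matrix $\partial_yw$ is injective and maps into the null space from the definition of regularity. Hence $\partial_yF\succ0$ nearby. For a QP, the equations defining $Z$ are affine in $(z,y)$. □

Thus, up to smooth maps, solving a regular QP near its nominal data amounts to evaluating $\Pi_H(\xi)$. The dimension of $\xi$ is at most the number of inequality constraints.

**Definition 3.** (Feedback Law) A *feedback law at $\tilde x$ with $r$ QPs of size $n$* is a map $x\mapsto\Phi(x,v_1,\dots,v_r)$, where

$$
v_i=\Pi_{H_i}(\xi_i),\qquad(H_i,\xi_i)=D_i(x,v_1,\dots,v_{i-1}),\qquad i=1,\dots,r.\tag{6}
$$

Here $\dim v_i\le n$ and $H_i\succ0$, and the maps $D_i$ and $\Phi$ are smooth near the arguments they take at $x=\tilde x$. The law has *order $q$* if its output is $\bar z(x)+O(\|x-\tilde x\|^q)$.

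The maps may depend in any way on the problem and on $\tilde x$, which models unlimited preparation. By Lemma 2, the definition covers regular QPs with at most $n$ inequalities and any number of variables and equalities. It therefore includes the AS-RTI, Gauss–Newton variants, path-following with $r$ regular QPs, and smooth corrections with higher derivatives.

Replacing every smooth map by its Taylor polynomial of degree $K$ changes the output by $O(\|x-\tilde x\|^{K+1})$, because all maps involved are locally Lipschitz. A finite order can thus be realized online by polynomial evaluations and QP solves alone.

## 3. CHAINS OF QUADRATIC PROGRAMS

A *chain* with parameter $p$ near $p^*$ is a finite sequence

$$
v_i=\Pi_{H_i(p)}\big(\xi_i(p,v_1,\dots,v_{i-1})\big)
$$

with smooth $H_i\succ0$ and smooth $\xi_i$. Its *size* is the dimension of $v=(v_1,v_2,\dots)$. The chain is *affine* if each $\xi_i$ is affine in $v$ for fixed $p$. A *signal* of an affine chain is a function $l(p)+L(p)v$ with smooth $l$ and $L$.

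Continuous piecewise affine functions can be obtained from one parametric linear program (Hempel et al., 2013), and ReLU networks from one parametric QP (Li et al., 2026). We need a version for chains that preserves regularity.

**Lemma 4.** (Merging) For a chain of size $n$, let $\nu_i:=H_iv_i-\xi_i$. For small $\varepsilon>0$, the point $(v,\nu)$ is the unique minimizer over $\mathbb R^{2n}_{\ge0}$ of

$$
J(v,\nu,p)=\sum_i\varepsilon^i\Big(\tfrac12\|H_iv_i-\xi_i-\nu_i\|^2_{H_i^{-1}}+v_i^\top\nu_i\Big).\tag{7}
$$

For $p$ near $p^*$, the Hessian of $J$ in $(v,\nu)$ is positive definite at this point. In particular, an affine chain satisfies $(v,\nu)=\Pi_{\mathcal H(p)}(\Xi(p))$ with smooth $\mathcal H\succ0$ and $\Xi$.

*Proof:* On the orthant $J\ge0$, and $J=0$ holds exactly when all complementarity conditions of the chain hold. This proves the first claim. The residuals vanish at the minimizer, so the Hessian there is the quadratic form

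$$
\sum_i\varepsilon^i\Big(\big\|H_i\dot v_i-\dot\nu_i-\sum_{j<i}\partial_{v_j}\xi_i\,\dot v_j\big\|^2_{H_i^{-1}}+2\dot v_i^\top\dot\nu_i\Big).
$$

Set $p=p^*$ and substitute $(\dot v_i,\dot\nu_i)=\varepsilon^{-i/2}(a_i,b_i)$. The coupling terms acquire factors $\varepsilon^{(i-j)/2}$. As $\varepsilon\to0$, the form converges to

$$
\sum_i\big(a_i^\top H_ia_i+b_i^\top H_i^{-1}b_i\big),
$$

which is positive definite. The second claim follows by continuity. For an affine chain, $J$ is quadratic in $(v,\nu)$. □

High order requires products of signals, whereas only affine chains merge into a QP. The next two lemmas produce products with affine links.

**Lemma 5.** For all $\xi$ and $\eta$,

$$
\big|\xi^\top\big(\Pi_H(\xi+\eta)-\Pi_H(\xi)\big)-\eta^\top\Pi_H(\xi)\big|\le\|H^{-1}\|\,\|\eta\|^2.
$$

*Proof:* Let $v=\Pi_H(\xi)$ and $v'=\Pi_H(\xi+\eta)$. By complementarity, the optimal values of the two QPs are $-\frac12\xi^\top v$ and $-\frac12(\xi+\eta)^\top v'$. Using each minimizer as a feasible point of the other QP gives

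$$
2\eta^\top v\le(\xi+\eta)^\top v'-\xi^\top v\le2\eta^\top v'.
$$

Subtracting $\eta^\top(v+v')$ bounds the left-hand side of the claim by $\eta^\top(v'-v)$. Now apply (4). □

**Lemma 6.** (Products) Let $a$ be a vector signal of an affine chain $\mathcal C$ of size $n$. Let $\eta$ be a signal of an affine chain $\mathcal C'$ that extends $\mathcal C$. Appending one block of size $2n$ to $\mathcal C'$ gives an affine chain with the following signal:

- (a) $\eta a$, if $\eta$ is scalar and vanishes at $p^*$;
- (b) $\eta^\top a+O(\|\eta\|^2)$, if $\eta$ has the dimension of $a$.

*Proof:* Apply Lemma 4 to $\mathcal C$. Then $V=\Pi_{\mathcal H}(\Xi)$ is a signal of $\mathcal C$, and $a=l+LV$ with smooth $l$ and $L$.

For (a), append $V'=\Pi_{\mathcal H}((1+\eta)\Xi)$. Near $p^*$ we have $1+\eta>0$, so (4) gives $\eta a=\eta l+L(V'-V)$.

For (b), append $V'=\Pi_{\mathcal H}(\Xi+L^\top\eta)$. By Lemma 5, the signal $\eta^\top l+\Xi^\top(V'-V)$ has the required accuracy.

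Both new blocks are affine, because $\Xi$ and $L$ depend only on $p$. □

The added size depends only on $\mathcal C$, however large $\mathcal C'$ is.

## 4. ORDER OF THE FEEDBACK PHASE

### 4.1 Attainable Order

**Theorem 7.** Let Assumption 1 hold and let $k\ge1$ be an integer. There are smooth data $\mathcal H(\tilde z,x)\succ0$ and $\Xi(\tilde z,x)$ of dimension at most $C_km^k$, a smooth map $\Phi$, and a constant $C$ such that $z^+=\Phi(x,\Pi_{\mathcal H}(\Xi))$ satisfies

$$
\|z^+-\bar z(x)\|\le C\|\tilde z-\bar z(x)\|^{2k}\tag{8}
$$

for all $(\tilde z,x)$ near $(z^*,x^*)$. The constant $C_k$ depends only on $k$, and $C_1=1$.

*Proof:* Let $p=(\tilde z,x)$ and let $\bar y$ solve (5) at $x$. Put

$$
y^0=-h_W(\tilde w),\qquad\delta=\bar y-y^0,\qquad\rho=\|\delta\|.
$$

Then $\rho=O(\|\tilde z-\bar z(x)\|)$. The quantities

$$
H=\partial_yF(y^0,x),\qquad\xi=Hy^0-F(y^0,x),\qquad T_l=\tfrac1{l!}\partial_y^lF(y^0,x)
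$$

are smooth in $p$. Since $\bar y=\Pi_H(H\bar y-F(\bar y,x))$, Taylor's theorem and (4) give, for each $j\ge1$,

$$
\bar y=\Pi_H\Big(\xi-\sum_{l=2}^jT_l[\delta,\dots,\delta]\Big)+O(\rho^{j+1}).\tag{9}
$$

*Step 1: the iterates.* For $j=1,\dots,2k-1$ define

$$
y^j=\Pi_H\Big(\xi-\sum_{l\ge2}\ \sum_{j_1+\dots+j_l\le j}T_l[\delta_{j_1},\dots,\delta_{j_l}]\Big),\qquad\delta_j=y^j-y^{j-1}.\tag{10}
$$

The $j_i$ are positive integers, so only $\delta_1,\dots,\delta_{j-1}$ occur. We allow each term to be evaluated with an error $O(\rho^{2k})$.

We claim that $y^j=\bar y+O(\rho^{j+1})$, which is true for $j=0$. Suppose it holds for all indices below $j$. Then $\delta_i=O(\rho^i)$ for $i<j$, and $\delta=\delta_1+\dots+\delta_{j-1}+O(\rho^j)$. By multilinearity, the arguments in (9) and (10) differ by $O(\rho^{j+1})$. This proves the claim.

*Step 2: the size.* We construct nested affine chains $\mathcal C_j$ of size $O(m^{\min(j,k)})$ that contain the blocks $y^1,\dots,y^j$. All constants in size estimates depend only on $k$. The chain $\mathcal C_1$ is the single block $y^1$.

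Given $\mathcal C_{j-1}$, consider one term of (10). Since $T_l$ is symmetric, we may assume $j_1\ge\dots\ge j_l$. Let $a$ be the least index with $j_1+\dots+j_a\ge k$, or $a=l$ if there is none.

First we form $\delta_{j_1}\otimes\dots\otimes\delta_{j_a}$ exactly. For $i=2,\dots,a$, multiply each of the $m^{i-1}$ entries obtained so far by $\delta_{j_i}$, using Lemma 6(a) with $\mathcal C=\mathcal C_{j_i}$. These entries vanish at $p^*$, where $\rho=0$. The added size is $O(m^{i-1+j_i})$. The exponent is at most $j_1+\dots+j_i\le j$. By the ordering and the choice of $a$, it also satisfies

$$
i-1+j_i\le(i-1)j_i+1\le j_1+\dots+j_{i-1}+1\le k.
$$

Now $T_l[\delta_{j_1},\dots,\delta_{j_a},\cdot,\dots,\cdot]$ is a signal. If $a=l$, the term is complete.

Otherwise $j>k$, and the entries of this signal are $O(\rho^k)$. For $i=a+1,\dots,l$, insert $\delta_{j_i}$ by Lemma 6(b). This takes $m^{l-i+1}$ inner products, each of added size $O(m^{j_i})$, and

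$$
l-i+1+j_i\le1+j_i+\dots+j_l\le1+j-k\le k.
$$

The entries remain $O(\rho^k)$, so the total error is $O(\rho^{2k})$, as allowed in Step 1.

The number of terms in (10) is bounded in terms of $k$. After treating all of them, append the block $y^j$ to obtain $\mathcal C_j$.

Finally, merge $\mathcal C_{2k-1}$ by Lemma 4 and set $z^+=Z(y^{2k-1},x)$. For $k=1$ the chain is already one QP of size $m$. □

With this feedback QP, the local error of the AS-RTI is $O(\Delta^{2k})$, with $\Delta$ as in (3). Repeating the step $r$ times from $\tilde z=z^*$ gives a law of order $(2k)^r$ at $x^*$.

### 4.2 An Order Barrier

We now construct problems whose switching surfaces carry more independent numbers than a small QP can hold. The counting tool is transcendence degree, as in algebraic complexity theory (Bürgisser et al., 1997). A similar square-root relation between size and number of coefficients appears in Paterson and Stockmeyer (1973). Here the smooth maps have infinitely many free coefficients, and the count must be repeated at a finer scale after each QP.

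Fix integers $q\ge2$ and $r,M\ge1$. Put

$$
d=q+2,\qquad e_i=id+1,\qquad n_x=e_r,\qquad\mathcal A=\{1,\dots,M\}^{q+1}.
$$

For $\zeta=(t,\zeta_0,\dots,\zeta_q)\in\mathbb R^d$ and coefficient vectors $c_\beta$ indexed by $\beta=(\beta_0,\dots,\beta_q)\in\mathcal A$, define

$$
\begin{aligned}
P_j(\zeta)&=\sum_{\beta:\,\beta_0=j}c_\beta\prod_{l=1}^q(\zeta_l-\beta_lt)_+,\\
S(\zeta)&=\sum_{j=1}^M\Big[\big(P_j(\zeta)+(\zeta_0-jt)\mathbf 1\big)_+-(\zeta_0-jt)_+\mathbf 1\Big].
\end{aligned}\tag{11}
$$

Take $r$ such maps $S_i:\mathbb R^d\to\mathbb R^{e_{i-1}}$, and let $c$ collect all their coefficients. Define $\varphi_i:\mathbb R^{e_i}\to\mathbb R$ by

$$
\varphi_0(x)=x_+,\qquad\varphi_i(\zeta,x')=\varphi_{i-1}\big(x'-S_i(\zeta)\big).\tag{12}
$$

The function $\varphi_r$ is an optimal control law. Indeed, $S_i$ uses $(q+1+e_{i-1})M=idM$ scalar positive parts, and $\varphi_0$ uses one. Each has an argument that is a polynomial in $x$ and the earlier positive parts, of degree at most $q$ and without constant term. They form a chain with $H_i=1$. Lemma 4 gives a polynomial $J$ of degree at most $2q$ in $x$ and

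$$
m=2+r(r+1)(q+2)M\tag{13}
$$

nonnegative variables, and $\varphi_r(x)$ is a component of its unique global minimizer.

In (1), take $N=1$, $\psi=0$, $\ell_0=J(u_0,s_0)$, $\ell_1=0$ and the constraint $u_0\ge0$. Assumption 1 holds at $x^*=0$, and all $m$ bounds are weakly active. Alternatively, take one nonnegative input and $N=m$, let the state store $x$ and the past inputs in a shift register, and use $J$ as terminal cost. With the variables suitably ordered, the optimal first input is $\varphi_r(x)$.

For an index set $I$, define the *branch* $v^I(H,\xi)$ by $v^I_I=H_{II}^{-1}\xi_I$, with all other entries zero. It is smooth for $H\succ0$.

**Lemma 8.** (One Branch) Let $\mathbb F\subset\mathbb R$ be a field. Suppose that, as $\tau\downarrow0$ and uniformly for $\chi$ near $\chi^*$,

$$
(H,\xi)(\tau,\chi)=(H_0,\xi_0)+\sum_{j=1}^K\tau^jE_j(\chi)+O(\tau^{K+1}).
$$

Assume that $H$ is symmetric, $H_0\succ0$, the entries of $(H_0,\xi_0)$ lie in $\mathbb F$, and the entries of the $E_j$ are polynomials over $\mathbb F$. If the entries of $\chi^*$ are algebraically independent over $\mathbb F$, then there is an $I$ such that

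$$
\Pi_H(\xi)=v^I(H,\xi)+O(\tau^{K+1})
$$

uniformly for $\chi$ in a neighborhood of $\chi^*$.

*Proof:* Let $\nu^I=Hv^I-\xi$. There are finitely many index sets, so some $I$ satisfies $v^I,\nu^I\ge0$ at $\chi=\chi^*$ along a sequence $\tau\downarrow0$.

Each entry of $(v^I,\nu^I)$ is a rational function of the data with integer coefficients and denominator $\det H_{II}$. At $\tau=0$ the denominator is a nonzero element of $\mathbb F$. Hence the entry has an expansion in $\tau$ up to degree $K$ with coefficients in $\mathbb F[\chi]$.

If all these coefficients are the zero polynomial, the entry is $O(\tau^{K+1})$. Otherwise, the first nonzero polynomial does not vanish at $\chi^*$, by algebraic independence. It is positive there by the choice of $I$. The entry is then positive for all $\chi$ near $\chi^*$ and all small $\tau$.

Thus the negative parts of $v^I$ and $\nu^I$ are $O(\tau^{K+1})$. Their positive parts are complementary, so $(v^I)_+=\Pi_H(\xi')$ with

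$$
\xi'=H(v^I)_+-(\nu^I)_+=\xi+O(\tau^{K+1}).
$$

The claim follows from (4). □

**Theorem 9.** Let $K=q^r$, and let $n\ge1$ satisfy

$$
2n^2\binom{K+n_x}{n_x}<M^{q+1}.\tag{14}
$$

For all coefficients $c$ outside a proper algebraic subset, every scalar feedback law $u$ at $\tilde x=0$ with $r$ QPs of size $n$ satisfies

$$
\liminf_{\sigma\downarrow0}\ \sigma^{-K}\max_{\|x\|\le\sigma}|u(x)-\varphi_r(x)|>0.\tag{15}
$$

*Proof:* In Steps 1 to 3 we assume that the entries of $c$ are algebraically independent over $\mathbb Q$.

*Step 1: independent values.* Let $S$ be one of the maps $S_i$, with values in $\mathbb R^e$. For $\alpha\in\mathcal A$, let $a_\alpha=(1,\alpha_0+\frac12,\dots,\alpha_q+\frac12)$. At $\zeta=\theta a_\alpha$ we have $P_j=O(\theta^q)$ and $|\zeta_0-jt|\ge\theta/2$. For small $\theta>0$, the $j$-th bracket in (11) therefore equals $P_j$ if $j\le\alpha_0$, and zero otherwise. Hence

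$$
S(\theta a_\alpha)=\theta^qY_\alpha,\qquad
Y_\alpha:=\sum_{\beta\le\alpha}c_\beta\prod_{l=1}^q\big(\alpha_l-\beta_l+\tfrac12\big),\tag{16}
$$

where $\beta\le\alpha$ is meant componentwise. The linear map $(c_\beta)\mapsto(Y_\alpha)$ has rational coefficients and is triangular with diagonal $2^{-q}$. So the $eM^{q+1}$ entries of the $Y_\alpha$ are algebraically independent over $\mathbb Q$.

Let $\mathbb F$ be a field generated by fewer than $M^{q+1}$ real numbers. Then the entries of at least one $Y_\alpha$ are algebraically independent over $\mathbb F$. Otherwise, adjoining all the $Y_\alpha$ to $\mathbb F$ would give a field of transcendence degree less than $M^{q+1}+(e-1)M^{q+1}$, a contradiction.

*Step 2: removing the QPs one at a time.* For $i=0,\dots,r$ we construct a number $\epsilon_i>0$, a polynomial curve $\Gamma_i$ with $\Gamma_i(0)=0$, and smooth maps $V_1,\dots,V_i$ with $V_j(0)=v_j(0)$. At all points

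$$
x=\Gamma_i(\tau)+(0,\tau^{q^i}b),\qquad b\in\mathbb R^{e_{r-i}},\quad\|b\|\le\epsilon_i,\quad0<\tau\le\epsilon_i,\tag{17}
$$

they will satisfy, uniformly in $b$,

$$
\varphi_r(x)=\varphi_{r-i}(\tau^{q^i}b),\qquad v_j(x)=V_j(x)+O(\tau^{K+1})\quad(j\le i).\tag{18}
$$

For $i=0$, take $\Gamma_0=0$ and a small $\epsilon_0$.

Suppose the construction is complete for some $i<r$. Put $\hat D(x)=D_{i+1}(x,V_1(x),\dots,V_i(x))$ and consider the smooth map

$$
(\tau,\zeta,x')\mapsto\hat D\big(\Gamma_i(\tau)+(0,\zeta,x')\big),\qquad\zeta\in\mathbb R^d,\quad x'\in\mathbb R^{e_{r-i-1}}.
$$

It depends on at most $n_x$ variables, since $\tau$ is absent for $i=0$. It has at most $n^2+n\le2n^2$ components. Let $\mathbb F$ be generated by its Taylor coefficients at the origin up to degree $K$. By (14), there are fewer than $M^{q+1}$ of them.

Step 1, applied to $S_{r-i}$, gives an $\alpha$ such that the entries of $Y_\alpha$ are algebraically independent over $\mathbb F$. Choose a rational $\theta>0$ with $\|\theta a_\alpha\|<\epsilon_i$, and put $\chi^*=\theta^qY_\alpha$. Consider the points

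$$
x=\Gamma_i(\tau)+\big(0,\ \tau^{q^i}\theta a_\alpha,\ \tau^{q^{i+1}}\chi\big).\tag{19}
$$

For $\chi$ near $\chi^*$ and small $\tau$, they are of the form (17). By (18), the data of the next QP at these points equal $\hat D(x)+O(\tau^{K+1})$. Since $\theta a_\alpha$ is rational, the data have an expansion as in Lemma 8. The lemma gives an index set $I$ with

$$
v_{i+1}(x)=V_{i+1}(x)+O(\tau^{K+1}),\qquad V_{i+1}:=v^I\circ\hat D.
$$

The map $V_{i+1}$ is smooth near zero, and letting $\tau\to0$ shows that $V_{i+1}(0)=v_{i+1}(0)$.

By (16), $S_{r-i}(\tau^{q^i}\theta a_\alpha)=\tau^{q^{i+1}}\chi^*$ for small $\tau$. At the points (19), equations (12) and (18) therefore give

$$
\varphi_r(x)=\varphi_{r-i-1}\big(\tau^{q^{i+1}}(\chi-\chi^*)\big).
$$

Let $\Gamma_{i+1}$ be the curve (19) with $\chi=\chi^*$, put $b=\chi-\chi^*$, and take $\epsilon_{i+1}$ small. This completes the induction.

*Step 3: the missed active-set change.* For $i=r$, the variable $b$ is scalar. At the points (17) we have

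$$
\varphi_r(x)=\tau^Kb_+,\qquad u(x)=U(x)+O(\tau^{K+1}),
$$

where $U(x)=\Phi(x,V_1(x),\dots,V_r(x))$ is smooth. Take the second difference over $b=-\epsilon_r,0,\epsilon_r$. It equals $\epsilon_r\tau^K$ for $\varphi_r$, and it is $O(\tau^{2K})$ for $U$. Hence, for every small $\tau$, the error at one of these three points is at least $\epsilon_r\tau^K/8$. The points have norm $O(\tau)$, which proves (15).

*Step 4: the exceptional set.* Let $\mathcal E$ be the set of those $c$ for which some law violates (15). Replacing the smooth maps of a law by their Taylor polynomials of degree $K$ does not affect (15). Such truncated laws are described by finitely many real numbers, so $\mathcal E$ is defined by a first-order formula over the reals. By the Tarski–Seidenberg theorem, $\mathcal E$ is semialgebraic.

By Steps 1 to 3, $\mathcal E$ contains only algebraically dependent tuples, so it has measure zero. A semialgebraic set of measure zero lies in a proper algebraic subset (Bochnak et al., 1998). □

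In particular, the hard problems contain an open dense subset of this family, and they include OCPs with rational data.

**Remark 10.** (Using the Active Set) For $r=1$ the barrier survives a natural form of branching. Let $c$ be algebraically independent, let $D_1$ be a polynomial of degree at most $K'$, and let (14) hold with $K'$ in place of $K$. Then (15), with $K=q$, holds even if the smooth map $\Phi$ is selected according to the active set of the QP.

To see this, let $\mathbb F$ be generated by all coefficients of $D_1$. In the proof of Lemma 8, every entry of $(v^I,\nu^I)$ is now a rational function over $\mathbb F$. Its full expansion in $\tau$ shows that it is either identically zero or positive near $\chi^*$ for small $\tau$. So the active set is constant on the points used in Step 3. This covers equality constrained correction steps on the active set of the AS-RTI QP.

### 4.3 Optimal Order and Exact Feedback

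Let $\operatorname{ord}(m,n,r)$ be the supremum of the orders that laws at $x^*$ with $r$ QPs of size $n$ can attain on every problem satisfying Assumption 1 with $m$ weakly active constraints. The law may be tailored to the problem.

**Corollary 11.** For all integers $k,r\ge1$ there is a $c_{k,r}>0$ such that, for all sufficiently large $m$,

$$
\operatorname{ord}(m,n,r)=(2k)^r\qquad\text{whenever}\qquad C_km^k\le n\le c_{k,r}\,m^{k+1/2}.\tag{20}
$$

*Proof:* Theorem 7 attains this order. For the converse, apply Theorem 9 with $q=2k$ and

$$
M=\Big\lfloor\frac{m-2}{r(r+1)(q+2)}\Big\rfloor.
$$

Add decoupled variables $y\ge0$ with cost $y^2/2$ until there are exactly $m$ weakly active constraints. The binomial coefficient in (14) depends only on $k$ and $r$, so (14) holds if $c_{k,r}$ is small enough. □

For large $m$, this has the following worst-case consequences.

1. With one feedback QP of size $o(m^{3/2})$, no amount of preparation removes the quadratic term in the error of the AS-RTI.
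2. With $r$ QPs of that size, the order $2^r$ of SQP is optimal, even when all higher derivatives are available.
3. By Lemma 4, QPs solved in parallel or with affine links count as one QP of twice their total size. Several tangential predictors, followed by clipping or a ReLU network, therefore cannot exceed order two if their total size is $o(m^{3/2})$.
4. For $k\ge2$, Theorem 9 with $q=2k-1$ shows that the size $O(m^k)$ in Theorem 7 is optimal up to a constant factor. For example, order four takes two QPs of size $m$, or one of size $\Theta(m^2)$.

It remains to ask what it takes to remove the error altogether.

**Theorem 12.** Under Assumption 1, there is a law with one QP of size $(4m+2)2^m$ whose output equals $\bar z(x)$ for all $x$ near $x^*$. For each $m\ge66$, there is a problem satisfying Assumption 1 for which every locally exact law with one QP has size at least $2^{m/32-2}$.

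*Proof:* Let $\omega\in\{\text{fixed},\text{free}\}^j$ with $0\le j\le m$. In (5), replace the $l$-th complementarity condition, for $l\le j$, by $y_l=0$ if $\omega_l$ is fixed, and by $F_l=0$ if it is free. Since $F(\cdot,x)$ is the gradient of a locally strongly convex function, this system has a locally unique solution $y^\omega(x)$, which tends to zero as $x\to x^*$. For $j=m$ the solution is smooth in $x$. For $j=0$ it solves (5).

Let $j<m$ and $i=j+1$, and write $a=y^{(\omega,\text{fixed})}$ and $b=y^{(\omega,\text{free})}$. For every $l\ne i$ we have $(F_l(b)-F_l(a))(b_l-a_l)\le0$. Moreover, $a_i=0$ and $F_i(b)=0$. With local strong monotonicity and Lipschitz constants $\kappa$ and $\Lambda$ of $F$, this gives

$$
\kappa\|b-a\|^2\le-F_i(a)\,b_i\le\Lambda\|b-a\|\,|b_i|.
$$

If $b_i\ge0$, then $y^\omega=b$ and $\|b-a\|\le(\Lambda/\kappa)b_i$. If $b_i<0$, then $F_i(a)\ge0$ and $y^\omega=a$. With $t=(\Lambda/\kappa)(b_i)_+$, both cases read

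$$
y^\omega=a+(b-a+t\mathbf 1)_+-(b-a-t\mathbf 1)_+-t\mathbf 1.
$$

This formula uses $2m+1$ positive parts. Applying it for all $2^m-1$ words with $j<m$, in order of decreasing length, gives an affine chain that has the solution of (5) as a signal. Lemmas 4 and 2 prove the first claim.

For the second claim, use Theorem 9 with $r=1$, $M=8$ and $q=\lfloor(m-34)/16\rfloor\ge2$, and pad as in Corollary 11. Since $\binom{2q+3}{q+3}\le4^{q+1}$, condition (14) holds whenever $n^2<2^q$. An exact law therefore has $n\ge2^{q/2}\ge2^{m/32-2}$. □

## 5. AN EXAMPLE WITH THREE CONSTRAINTS

The constants in Theorem 9 are large. For $r=1$, $q=2$ and $n=m$, condition (14) needs $m\approx2\cdot10^4$. The barrier itself already appears in the problem

$$
\min_{y\ge0}\ \tfrac12\|y-x\|^2+y_1y_2y_3,\qquad x,y\in\mathbb R^3.\tag{21}
$$

Its solution satisfies $\bar y_1=(x_1-\bar y_2\bar y_3)_+$ and the two cyclic analogues. Hence $\bar y=x_++O(\|x\|^2)$, where $x_+$ is the AS-RTI feedback prepared at $\tilde x=0$.

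**Proposition 13.** No law at $\tilde x=0$ with one QP of size three approximates $\bar y$ with error $o(\|x\|^2)$.

*Proof:* Suppose that $\Phi(x,v)$ with $v=\Pi_{H(x)}(\xi(x))$ is such a law. By Lemma 2, applied to its QP, we may assume $\xi(0)=0$. Let $H_0=H(0)$ and $B=\xi'(0)$. Comparing first order terms gives

$$
x_+=\partial_x\Phi(0,0)\,x+\partial_v\Phi(0,0)\,\Pi_{H_0}(Bx).
$$

If $Bx=0$, this implies $x_++(-x)_+=0$, so $x=0$. Thus $v\in\mathbb R^3$ and $B$ is invertible.

Let $\mathbf e_i$ denote the unit vectors. Choosing one of $H_0\mathbf e_i$ and $-\mathbf e_i$ for each $i$ generates eight simplicial cones. They cover $\mathbb R^3$, and $\Pi_{H_0}$ is linear on each. So $x_+$ is linear on their preimages under $B$, and each preimage lies in an orthant. As they cover $\mathbb R^3$, the preimages are exactly the eight orthants, and their six generators span the six half-axes. The two generators with the same $i$ are never edges of one cone, so they are opposite. It follows that $H_0$ is diagonal, and so is $B$ after renumbering $v$.

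Put $x=(\tau^2b,\tau t_2,\tau t_3)$ with $\tau\downarrow0$. For $j=2,3$ we have $v_j=\tau(B_{jj}t_j)_+/H_{0,jj}+O(\tau^2)$. From $H_{11}v_1=(\xi_1-H_{12}v_2-H_{13}v_3)_+$ we obtain

$$
\begin{aligned}
v_1&=\tau^2\big(B_{11}(b-\beta(t))\big)_+/H_{0,11}+O(\tau^3),\\
\beta(t)&=Q(t)+l_2(t)|t_2|+l_3(t)|t_3|,
\end{aligned}
$$

with a quadratic form $Q$ and linear forms $l_2,l_3$.

With $I=\{2,3\}$ we have $v_I=\Pi_{H_{II}}(\xi_I-H_{I1}v_1)$, where $H_{I1}v_1=O(\tau^3)$. A bounded change of $b$ alters $\xi_I$ by $O(\tau^3)$ and $H_{II}$ by $O(\tau^2)$. Since $v_I=O(\tau)$, it alters $v_I$ by $O(\tau^3)$.

Hence, at order $\tau^2$, the output $\Phi_1$ is affine in $b$ apart from a possible kink at $\beta(t)$. The true solution is $\bar y_1=\tau^2(b-(t_2)_+(t_3)_+)_++O(\tau^3)$. Therefore $\beta(t)=(t_2)_+(t_3)_+$ for all $t$.

Average this identity over the four sign changes of $(t_2,t_3)$. The left-hand side becomes a linear combination of $t_2^2$ and $t_3^2$, and the right-hand side becomes $|t_2t_3|/4$. This is impossible. □

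A larger QP does break the barrier. Consider

$$
a_3=(x_3)_+,\qquad b_1=(x_2a_3)_+,\qquad y_1=(x_1-b_1)_+,
$$

together with the cyclic analogues. This is an affine chain of size nine. Since $b_1=(x_2)_+(x_3)_+$, its error is $O(\|x\|^3)$. By Lemma 4, it is one strictly convex QP with 18 bounds.

## 6. CONCLUSION

For feedback phases built from regular QPs and smooth maps, $r$ QPs of size $C_km^k$ attain the local order $(2k)^r$, and for large $m$ this is optimal in the worst case. The quadratic error left by the AS-RTI is therefore unavoidable in this model for one feedback QP of comparable size.

The bounds count QPs and constraints, not arithmetic operations. The QPs of Theorem 7 may be poorly conditioned, and we do not claim that they are faster than repeated SQP steps. Two questions remain open. For odd $q\ge3$, the size needed for order $q$ with one QP is located only between $\Omega(m^{q/2})$ and $O(m^{(q+1)/2})$. In addition, the state or input dimension of our hard problems grows with $m$, so the trade-off for fixed dimensions and a growing horizon may be different.

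## REFERENCES

Ahmadi, A.A., Chaudhry, A., and Zhang, J. (2024). Higher-order Newton methods with polynomial work per iteration. *Advances in Mathematics*, 452. arXiv:2311.06374.

Baes, M., Diehl, M., and Necoara, I. (2008). Every continuous nonlinear control system can be obtained by parametric convex programming. *IEEE Transactions on Automatic Control*, 53(8), 1963–1967.

Bochnak, J., Coste, M., and Roy, M.F. (1998). *Real Algebraic Geometry*. Springer.

Bock, H.G., Diehl, M., Kostina, E.A., and Schlöder, J.P. (2007). Constrained optimal feedback control of systems governed by large differential algebraic equations. In *Real-Time and Online PDE-Constrained Optimization*, 3–22. SIAM.

Bürgisser, P., Clausen, M., and Shokrollahi, M.A. (1997). *Algebraic Complexity Theory*. Springer.

Diehl, M. (2001). *Real-Time Optimization for Large Scale Nonlinear Processes*. Ph.D. thesis, University of Heidelberg.

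Dontchev, A.L., Krastanov, M., Rockafellar, R.T., and Veliov, V.M. (2013). An Euler–Newton continuation method for tracking solution trajectories of parametric variational inequalities. *SIAM Journal on Control and Optimization*, 51(3), 1823–1840.

Frey, J., Nurkanović, A., and Diehl, M. (2024). Advanced-step real-time iterations with four levels – new error bounds and fast implementation in acados. arXiv:2403.07101.

Hempel, A., Goulart, P.J., and Lygeros, J. (2013). Every continuous piecewise affine function can be obtained by solving a parametric linear program. In *Proceedings of the European Control Conference*, 2657–2662.

Jäschke, J., Yang, X., and Biegler, L.T. (2014). Fast economic model predictive control based on NLP-sensitivities. *Journal of Process Control*, 24(8), 1260–1272.

Kung, H.T. and Traub, J.F. (1974). Optimal order of one-point and multipoint iteration. *Journal of the ACM*, 21(4), 643–651.

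Li, X., Liu, K., and You, K. (2026). APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862.

Nurkanović, A., Zanelli, A., Albrecht, S., and Diehl, M. (2019). The Advanced Step Real Time Iteration for NMPC. In *Proceedings of the IEEE Conference on Decision and Control*.

Nurkanović, A., Zanelli, A., Albrecht, S., Frison, G., and Diehl, M. (2020). Contraction properties of the Advanced Step Real-Time Iteration for NMPC. In *Proceedings of the 21st IFAC World Congress*.

Paterson, M.S. and Stockmeyer, L.J. (1973). On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM Journal on Computing*, 2(1), 60–66.

Robinson, S.M. (1980). Strongly regular generalized equations. *Mathematics of Operations Research*, 5(1), 43–62.

Roubal, T. and Valdman, J. (2025). On Josephy-Halley method for generalized equations. arXiv:2504.17649.

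Zavala, V.M. and Biegler, L.T. (2009). The advanced step NMPC controller: Optimality, stability and robustness. *Automatica*, 45, 86–93.
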